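# The Minimum Sampling Requirement for Stable Sampling from Smooth Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lu and Do showed that linear sampling of a union of subspaces needs at least as many samples as the largest dimension of a sum of two of the subspaces. For countable unions, they also showed that this number suffices for invertibility. We study stable sampling of uncountable unions. Our signals are sums of $K$ components in a real Hilbert space. Each component has $m$ amplitudes and depends smoothly on $d$ parameters from a compact convex set. We assume a nondegeneracy condition that holds for echoes of any nonzero smooth pulse with square-integrable derivatives. The Lu–Do bound for this model is $2mK$. We prove that, for fixed $d$ and $m$, the minimum number of samples for stable sampling is $2\rho K-O(K^{1-1/d}\log 2K)$, where $\rho=m$ for $d=1$, $\rho=m+1$ for $d=2$, and $\rho=m+d$ for $d\ge3$. The main contribution is the lower bound, which comes from large subspaces in the closure of the secant set. For $d\ge 3$, the same count is the asymptotic threshold for generic sampling operators to be invertible. For Gaussian echoes in four dimensions and large $K$, stability needs more samples than invertibility, by an amount proportional to $K$.**

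***Index Terms*—sampling, union of subspaces, stability, overlapping echoes, $k$-regular maps.**

## I. Introduction

A basic task of sampling theory is to count the linear measurements that a signal model requires. For a union $\mathcal X=\bigcup_{\gamma}\mathcal S_\gamma$ of finite-dimensional subspaces, Lu and Do [1, Prop. 3] proved that an invertible sampling operator takes at least

$$N_{\min}=\sup_{\gamma,\theta}\ \dim(\mathcal S_\gamma+\mathcal S_\theta)\tag{1}$$

samples. If the union is countable and $N_{\min}$ is finite, a dense set of operators attains this bound [1, Prop. 6]; see also [2]. As Lu and Do point out, that result does not give stability or cover uncountable unions. The following models are all uncountable.

*Example 1 (Overlapping echoes):* Let $h\ne0$ be a real pulse on $\mathbb R^d$ whose derivatives of every order, including order zero, are square-integrable. The signals are $\sum_{j=1}^Kc_jh(t-\tau_j)$, with unknown $c_j\in\mathbb R$ and $\tau_j\in\mathbb R^d$.

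*Example 2 (Multichannel echoes):* The same echoes are observed in $m$ channels with common delays, so that $c_j\in\mathbb R^m$.

*Example 3 (Sinusoids):* The signals are $\sum_{j=1}^Kc_je^{\mathrm i\tau_j\cdot t}$ on a nonempty bounded open window in $\mathbb R^d$. A complex amplitude counts as $m=2$ real amplitudes, and samples are counted as real numbers.

In each example $N_{\min}=2mK$, whatever the value of $d$. We show that for $d\ge3$, with the $\tau_j$ in a convex body, stable sampling needs $2(m+d)K-o(K)$ samples, and that $2(m+d)K$ suffice. Thus (1) is too small by the asymptotic factor $1+d/m$.

The closest earlier work concerns *$k$-regular maps*. These are continuous maps $\mathbb R^d\to\mathbb R^N$ that send any $k$ distinct points to independent vectors. For $m=1$, an invertible sampling operator gives such a map with $k=2K$. Cohen and Handel [3] (for $d=2$) and Chisholm [4] (for $d$ a power of two) proved $N\ge d(k-b(k))+b(k)$, where $b(k)$ is the binary digit sum of $k$. Bounds for other $d$ appear in [5]. None of these lower bounds exceeds $d(k-1)+1$.

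In the other direction, Buczyński, Januszkiewicz, Jelisiejew and Michałek [6] constructed $k$-regular maps with $N=(d+1)(k-1)$, and with $N=d(k-1)+1$ when $d\le2$ or $k\le9$. Jelisiejew and Keneshlou [7] extended the complex constructions to general $m$. Related generic injectivity results appear in [8].

Our lower bound for $m=1$ and $d\ge3$ is $(d+1)k-o(k)$. For stable sampling, it closes the gap between these two lines of work to leading order. To our knowledge, the lower bound is new for $d\ge3$, and for $d=2$ with $m\ge2$. For $d=2$ and $m=1$, the bound of [3] is sharper than ours. Our upper bounds adapt the standard dimension count and the localization method of [6], [7], and we claim no new idea there.

Section II sets up the model, and Section III states the results. Sections IV and V prove the lower and upper bounds. Section VI concludes.

## II. Problem Formulation

### A. Framework: Smooth Unions of Subspaces

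Let $\mathcal H$ be a real Hilbert space. Let $U\subset\mathbb R^d$ be compact and convex with nonempty interior. After a translation, we may assume that $0$ is an interior point. Let $\phi_1,\dots,\phi_m$ be $C^\infty$ maps from a neighborhood of $U$ into $\mathcal H$, and write $\Phi(\tau)c=\sum_ic_i\phi_i(\tau)$ for $c\in\mathbb R^m$.

*Definition 1 (Smooth union):* The signals with $K$ components form the union of subspaces

$$\mathcal X_K=\Big\{\sum_{j=1}^K\Phi(\tau_j)c_j:\ \tau_j\in U,\ c_j\in\mathbb R^m\Big\}.$$

No separation between the $\tau_j$ is assumed.

Sampling vectors $\Psi=(\psi_1,\dots,\psi_N)\in\mathcal H^N$ define the operator $Ax=(\langle x,\psi_n\rangle)_{n=1}^N$. Following [1], $A$ is *invertible* for a set $\mathcal X$ if it is one-to-one on $\mathcal X$. It is *stable* if, for some $\eta>0$,

$$\|Ay\|\ge\eta\|y\|\qquad\text{for all }y\in\mathcal X-\mathcal X.\tag{2}$$

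The upper stability bound of [1] is automatic for finite $N$. For our model, the secant set is $\mathcal X_K-\mathcal X_K=\mathcal X_{2K}$.

The *response* of $\psi\in\mathcal H$ is the $\mathbb R^m$-valued function $f_\psi(\tau)=(\langle\phi_i(\tau),\psi\rangle)_{i=1}^m$. Put

$$\|f\|_r=\max_{|\alpha|\le r}\ \max_{\tau\in U}|\partial^\alpha f(\tau)|.$$

*Definition 2 (Nondegeneracy):* The family $\Phi$ is *nondegenerate* if, for each $r$, every $\mathbb R^m$-valued polynomial is a limit of responses in $\|\cdot\|_r$.

The Appendix verifies this condition for Examples 1–3.

Under nondegeneracy, the vectors $\phi_i(\tau_j)$ at distinct points are linearly independent, and so are the vectors $\partial^\alpha\phi_i(0)$. Indeed, a linear relation in either family would annihilate all responses, and hence all polynomials. In particular, $N_{\min}=2mK$.

### B. Geometrical Viewpoint

The secant set need not be closed. For $m=1$, $a\in\mathbb R$ and $v\in\mathbb R^d$,

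$$a\phi(0)+\frac{\phi(\varepsilon v)-\phi(0)}{\varepsilon}\ \longrightarrow\ a\phi(0)+\partial_v\phi(0).$$

So the closure of $\mathcal X_2$ contains a subspace of dimension $d+1$, although $\mathcal X_2$ is a union of planes. A stable operator must be one-to-one on this subspace.

Collisions of pairs supply $(d+1)/2$ dimensions per point. We will show that, for $d\ge3$, a coordinated collision of many points supplies nearly $d+1$ dimensions per point.

## III. Conditions for Stable Sampling

### A. Key Observation

For any union of subspaces $\mathcal X$, let $N_{\rm st}$ be the least number of samples taken by a stable operator, or $\infty$ if there is none. Define

$$N_{\lim}=\sup\{\dim\mathcal L:\ \mathcal L\text{ is a subspace contained in }\overline{\mathcal X-\mathcal X}\}.$$

*Proposition 1:* Every union of subspaces satisfies $N_{\min}\le N_{\lim}\le N_{\rm st}$.

*Proof:* Each $\mathcal S_\gamma+\mathcal S_\theta$ lies in $\mathcal X-\mathcal X$. Inequality (2) extends to the closure by continuity, so a stable operator is one-to-one on every subspace of that closure. ∎

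### B. Main Results

For nondegenerate smooth unions, the refined bound $N_{\lim}$ is asymptotically exact. Set

$$\rho=\begin{cases}m,&d=1,\\ m+1,&d=2,\\ m+d,&d\ge3.\end{cases}$$

***Theorem 1 (Minimum sampling requirement):*** There is a constant $C=C(d,m)$ such that, for every nondegenerate $\Phi$ and every $K\ge1$, the union $\mathcal X_K$ satisfies

$$2\rho K-CK^{1-1/d}\log(2K)\ \le\ N_{\lim}\ \le\ N_{\rm st}\ \le\ 2\rho K.\tag{3}$$

For $d=1$, we have exactly $N_{\lim}=N_{\rm st}=2mK$.

The next theorem is the counterpart of the density result [1, Prop. 6].

***Theorem 2 (Generic sampling vectors):*** Let $d\ge3$, let $\Phi$ be nondegenerate, and take $C=C(d,m)$ sufficiently large.

1) If $N\ge2(m+d)K$, the $\Psi$ that are stable for $\mathcal X_K$ form an open dense subset of $\mathcal H^N$.
2) If $1\le N\le2(m+d)K-CK^{1-1/d}\log(2K)$, the $\Psi$ that are invertible for $\mathcal X_K$ form a nowhere dense subset of $\mathcal H^N$.

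## IV. Minimum Sampling Requirement

For $d=1$, the lower bound follows from $N_{\min}=2mK$. In this section we assume $d\ge2$, so $\rho\ge2$.

We construct point configurations whose low-order moments all vanish, but can be moved in every direction by perturbing the configuration. We do this first for a box of exponents, and then join boxes together.

### A. Regular Zeros

A *configuration* is a finite list $z=(\tau_j,c_j)_j$ of distinct points $\tau_j\in\mathbb R^d$ with nonzero amplitudes $c_j\in\mathbb R^m$. For a finite-dimensional space $W$ of smooth $\mathbb R^m$-valued functions, define $G_W(z)\in W^*$ by

$$G_W(z)f=\sum_jc_j\cdot f(\tau_j).$$

*Definition 3 (Regular zero):* A configuration $z$ is a *regular zero* for $W$ if $G_W(z)=0$ and the derivative of $G_W$ at $z$, with respect to all points and amplitudes, is onto.

By duality, the derivative is onto exactly when $f=0$ is the only $f\in W$ satisfying

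$$f(\tau_j)=0,\qquad c_j\cdot\partial_lf(\tau_j)=0\qquad\text{for all }j\text{ and }1\le l\le d.\tag{4}$$

Hence a regular zero for $W$ is also one for every subspace of $W$. We will use the following standard form of the implicit function theorem.

*Lemma 1:* Let $G_\varepsilon\to G_0$ in $C^1$ near $z_0$, as maps between finite-dimensional spaces. Suppose that $G_0(z_0)=0$ and $DG_0(z_0)$ is onto. Then, for small $\varepsilon$, there are points $z_\varepsilon\to z_0$ such that $G_\varepsilon(z_\varepsilon)=0$ and $DG_\varepsilon(z_\varepsilon)$ is onto.

*Proof:* Restrict to an affine subspace through $z_0$ on which $DG_0(z_0)$ is invertible. Fix any sufficiently small closed ball about $z_0$ in it. For small $\varepsilon$, the map $z\mapsto z-DG_0(z_0)^{-1}G_\varepsilon(z)$ is a contraction of this ball, and its fixed point is a zero of $G_\varepsilon$. Surjectivity of the derivative is an open condition. ∎

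For finite $\Lambda\subset\mathbb Z^d$, let $W_\Lambda$ be the space of functions $\sum_{\alpha\in\Lambda}a_\alpha\tau^\alpha$ with $a_\alpha\in\mathbb R^m$. The coordinates of $G_{W_\Lambda}$ are the moments

$$G_\alpha(z)=\sum_jc_j\tau_j^\alpha\in\mathbb R^m,\qquad\alpha\in\Lambda.$$

Let $\nu(\Lambda)$ be the least number of points in a regular zero for $W_\Lambda$ with all points in $(0,\infty)^d$. Put $\nu(\emptyset)=0$.

The function $\nu$ is monotone under inclusion. It is also translation invariant. To see this, replace $c_j$ by $c_j\tau_j^{-\beta}$. By (4) and the product rule, this turns a regular zero for $W_\Lambda$ into one for $W_{\Lambda+\beta}$.

### B. Construction for a Box

The following construction is the core of the proof. Its division of a grid into subgrids is reminiscent of the cubature rules of Morrow and Patterson [9].

*Proposition 2:* Let $L,p\ge1$ be integers, let $q=\rho p$, and let

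$$B=\{0,\dots,2L-2\}^{d-1}\times\{0,\dots,q-2\}.$$

Then $\nu(B)\le(2L)^{d-1}mp$.

*Proof:* For a finite set $Y\subset\mathbb R$, the divided-difference weights $w_Y(\xi)=\prod_{\xi'\in Y\setminus\{\xi\}}(\xi-\xi')^{-1}$ are nonzero and satisfy

$$\sum_{\xi\in Y}w_Y(\xi)\xi^e=0,\qquad0\le e\le|Y|-2.\tag{5}$$

Write $\tau=(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Choose disjoint sets $\Xi_0,\Xi_1$ of $L$ positive numbers each, and put $\Xi=\Xi_0\cup\Xi_1$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$.

**The case $d=2$.** Take a set $T$ of $mp$ positive numbers, divided into $m$ classes of size $p$. For $\xi\in\Xi$ and $t$ in class $i$, give the point $(\xi,t)$ the amplitude $w_\Xi(\xi)\mathbf e_i$. By (5), all moments indexed by $B$ vanish.

Suppose $f\in W_B$ satisfies (4), and fix $\xi\in\Xi$. The component $f_i(\xi,\cdot)$ vanishes on $T$, with double zeros on class $i$. It thus has at least $(m+1)p=q$ zeros counted with multiplicity, so it vanishes identically. Since $|\Xi|=2L$, we obtain $f=0$.

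**The case $d\ge3$.** For each vertex $v\in\{0,1\}^{d-1}$, choose a set $T_v$ of $mp$ positive numbers. Take these sets pairwise disjoint, and let $T$ be their union. Write $v'\sim v$ if the two vertices differ in exactly one coordinate.

*Step 1: Amplitudes in one variable.* Let $E$ be the vector space of families $a=(a_t)_{t\in T}$, $a_t\in\mathbb R^m$, such that

$$\sum_{t\in T}a_tt^e=0,\qquad0\le e\le q-2.\tag{6}$$

For $a\in E$ and a vertex $v$, consider the following conditions on an $\mathbb R^m$-valued polynomial $g$ of degree less than $q$:

$$\begin{aligned}&g(t)=0,\quad a_t\cdot g'(t)=0&&(t\in T_v),\\&a_t\cdot g(t)=0&&(t\in T_{v'},\ v'\sim v).\end{aligned}\tag{7}$$

There are $mp(m+1)+(d-1)mp=mq$ scalar equations in $mq$ unknowns. Their determinant $\delta_v(a)$ is a polynomial on $E$. We claim that it is not identically zero.

Fix $v$. For each of the $d$ vertices $v'$ equal or adjacent to $v$, divide $T_{v'}$ into classes $T_{v',1},\dots,T_{v',m}$ of size $p$. Since $d\ge3$, some vertex $v^*$ is neither equal nor adjacent to $v$. The set

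$$Y_i=T_{v^*}\cup T_{v,i}\cup\bigcup_{v'\sim v}T_{v',i}$$

has $mp+dp=q$ elements. Let the $i$th component of $a_t$ be $w_{Y_i}(t)$ for $t\in Y_i$, and zero otherwise. Then $a\in E$ by (5). On each class $T_{v',i}$, the vector $a_t$ is a nonzero multiple of $\mathbf e_i$.

For this $a$, conditions (7) give each component $g_i$ at least $mp+p+(d-1)p=q$ zeros, counted with multiplicity. Hence $g=0$, which proves the claim.

A finite product of nonzero polynomials on $E$ is nonzero. We can therefore fix a single $a\in E$ with $\delta_v(a)\ne0$ for all $v$. Every $a_t$ is then nonzero, since otherwise one of the systems (7) would have a zero row.

*Step 2: The configuration.* Put $\Xi_v=\Xi_{v_1}\times\dots\times\Xi_{v_{d-1}}$. Let $u=w_\Xi$ on $\Xi_0$ and $u=-w_\Xi$ on $\Xi_1$. Use the $(2L)^{d-1}mp$ points of $\bigcup_v\Xi_v\times T_v$, and give $(x,t)$ the amplitude

$$u(x_1)\cdots u(x_{d-1})\,a_t.$$

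By (5), for $0\le e\le2L-2$ the sum of $u(\xi)\xi^e$ has the same value $\lambda_e$ over $\Xi_0$ and over $\Xi_1$. For $\alpha\in B$, equation (6) now gives

$$G_\alpha=\lambda_{\alpha_1}\cdots\lambda_{\alpha_{d-1}}\sum_{t\in T}a_tt^{\alpha_d}=0.$$

*Step 3: Regularity.* Suppose $f\in W_B$ satisfies (4). Fix $t\in T_v$, $x\in\Xi_v$ and $l\le d-1$. As a function of $x_l$ alone, $a_t\cdot f(x,t)$ has degree at most $2L-2$ and has double zeros at the $L$ points of $\Xi_{v_l}$. It therefore vanishes identically. Since adjacency is symmetric, we conclude that

$$a_t\cdot f(x,t)=0\qquad\text{whenever }x\in\Xi_v,\ t\in T_{v'},\ v'\sim v.$$

Together with (4), this shows that $g=f(x,\cdot)$ satisfies (7) for each $x\in\Xi_v$. Since $\delta_v(a)\neq0$, we get $g=0$. Thus $f(x,\cdot)=0$ for all $x\in\Xi^{d-1}$. As $f$ has degree less than $2L$ in each $x_l$, it follows that $f=0$. ∎

For a cube of side $b\ge1$, choose $L=\lceil(b+1)/2\rceil$ and $p=\lceil(b+1)/\rho\rceil$. Then $B$ contains the cube, and both $2L$ and $\rho p$ are at most $b+\rho$. Hence

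$$\nu(\{0,\dots,b-1\}^d)\le\frac m\rho(b+\rho)^d\le\frac m\rho b^d+C_1b^{d-1},\tag{8}$$

where $C_1$ depends only on $d$ and $m$.

### C. Joining Boxes

We join two configurations by placing them at very different scales. This idea is familiar from Viro's patchworking [10] and from Draisma's tropical approach to secant varieties [11].

*Proposition 3:* Suppose that, for some coordinate $l$ and integer $e$, we have $\alpha_l\le e$ on $\Lambda_-$ and $\alpha_l\ge e+1$ on $\Lambda_+$. Then

$$\nu(\Lambda_-\cup\Lambda_+)\le\nu(\Lambda_-)+\nu(\Lambda_+).$$

*Proof:* We may assume that both sets are nonempty and, by translation, that $e=0$. Take smallest regular zeros $z_-^0,z_+^0$ for the two sets. For nearby configurations $z_-,z_+$, multiply the $l$th coordinates of the points of $z_+$ by $R$ and its amplitudes by $R^{-1/2}$. Then join the result to $z_-$. The combined moments are

$$G_\alpha(z_-)+R^{\alpha_l-1/2}G_\alpha(z_+).$$

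For $\alpha\in\Lambda_+$, divide this expression by $R^{\alpha_l-1/2}$. As $R\to\infty$, the resulting map converges locally in $C^1$ to

$$(z_-,z_+)\mapsto\big((G_\alpha(z_-))_{\alpha\in\Lambda_-},\ (G_\alpha(z_+))_{\alpha\in\Lambda_+}\big).$$

The limit vanishes at $(z^0_-,z^0_+)$ and has a surjective derivative there. Lemma 1 gives a nearby zero with surjective derivative for large $R$.

Our rescalings of variables and equations are invertible. For large $R$, the combined points are distinct, have positive coordinates, and carry nonzero amplitudes. They therefore form the required regular zero. ∎

Let $\Delta_s=\{\alpha\in\mathbb Z_{\ge0}^d:|\alpha|\le s\}$. Then $\mathcal P_s=W_{\Delta_s}$ is the space of $\mathbb R^m$-valued polynomials of degree at most $s$. Its dimension is $D_s=m\binom{s+d}d$.

*Proposition 4:* There is $C_2=C_2(d,m)$ such that, for $s\ge1$,

$$\nu(\Delta_s)\le D_s/\rho+C_2s^{d-1}\log(2s).\tag{9}$$

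*Proof:* We use a Whitney-type decomposition. Start with $\{0,\dots,2^J-1\}^d$, where $s<2^J\le2s$. Keep a cube if it lies in $\Delta_s$, and discard it if it misses $\Delta_s$. Otherwise divide it into $2^d$ equal cubes and repeat. The initial cube is divided, and the kept cubes partition $\Delta_s$.

Each division consists of successive coordinate cuts. Applying Proposition 3 to the intersections with $\Delta_s$ shows that $\nu(\Delta_s)$ is at most the sum of $\nu$ over the kept cubes.

The parent of a kept cube of side $b$ contains a point outside $\Delta_s$. So the kept cube lies in the layer $s-2db<|\alpha|\le s$, which has at most $2db(s+1)^{d-1}$ points. There are thus at most $2d(s+1)^{d-1}/b^{d-1}$ kept cubes of side $b$.

Now sum (8) over the kept cubes. The leading terms add up to $D_s/\rho$. Each of the $J$ possible side lengths contributes an error of at most $2dC_1(s+1)^{d-1}$. ∎

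### D. Proof of the Lower Bounds

*Proposition 5:* Let $\Phi$ be nondegenerate, and suppose $\nu(\Delta_s)\le2K$. Then $N_{\lim}\ge D_s$. Moreover, for $1\le N\le D_s$, the $\Psi$ that are invertible for $\mathcal X_K$ are nowhere dense in $\mathcal H^N$.

*Proof:* Let $z_0$ be a regular zero for $\mathcal P_s$ with at most $2K$ points. Choose arbitrary $F_\alpha\in\mathbb R^m$ for $|\alpha|\le s$. By Lemma 1, for small $\varepsilon>0$ there are configurations $z_\varepsilon=(\tau_j^\varepsilon,c_j^\varepsilon)_j\to z_0$ with

$$G_\alpha(z_\varepsilon)=\varepsilon^{s+1/2-|\alpha|}F_\alpha,\qquad|\alpha|\le s.$$

The points $\varepsilon\tau^\varepsilon_j$ lie in $U$ for small $\varepsilon$. Taylor's formula gives

$$\varepsilon^{-s-1/2}\sum_j\Phi(\varepsilon\tau^\varepsilon_j)c^\varepsilon_j=\sum_{|\alpha|\le s}\frac{\partial^\alpha\Phi(0)F_\alpha}{\alpha!}+O(\varepsilon^{1/2}).$$

The left side belongs to $\mathcal X_{2K}$. Hence $\overline{\mathcal X_{2K}}$ contains the span of the $D_s$ independent vectors $\partial^\alpha\phi_i(0)$, $|\alpha|\le s$. This proves $N_{\lim}\ge D_s$.

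For the second assertion, map $\psi$ to the Taylor polynomial of degree $s$ of $f_\psi$ at $0$. This linear map is continuous, and it is onto $\mathcal P_s$ by the same independence. For $N\le D_s$, the $\Psi$ with $N$ independent Taylor polynomials therefore form an open dense set. We show that none of these $\Psi$ is invertible.

Choose a basis of $\operatorname{span}\Psi$ adapted to the order of vanishing of the responses at $0$. This does not change the kernel of $A$. The lowest nonzero homogeneous Taylor terms $p_n$ of the responses $f_{\psi_n}$ are now linearly independent, with degrees $e_n\le s$. On bounded sets,

$$\varepsilon^{-e_n}f_{\psi_n}(\varepsilon\tau)\to p_n(\tau)\quad\text{in }C^1.$$

The configuration $z_0$ is a regular zero for $\operatorname{span}\{p_n\}\subset\mathcal P_s$. For small $\varepsilon$, Lemma 1 gives a nearby configuration $(\tau_j,c_j)_j$ with $\sum_jc_j\cdot f_{\psi_n}(\varepsilon\tau_j)=0$ for every $n$. The vector $y=\sum_j\Phi(\varepsilon\tau_j)c_j$ lies in $\mathcal X_{2K}$ and satisfies $Ay=0$. It is nonzero because its points are distinct and its amplitudes are nonzero. ∎

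Now let $s\ge1$ be the largest integer for which the right side of (9) is at most $2K$. Then $s=O(K^{1/d})$. By maximality of $s$ and the estimate $D_{s+1}-D_s=O(s^{d-1})$,

$$D_s\ge2\rho K-O(s^{d-1}\log2s)\ge2\rho K-CK^{1-1/d}\log(2K).$$

If there is no such $s$, then $K$ is bounded in terms of $d$ and $m$, and we enlarge $C$ to make the last expression negative. Propositions 1, 4 and 5 now prove the first two inequalities in (3), as well as part 2) of Theorem 2.

## V. Existence of Stable Sampling Sets

Throughout this section $\Phi$ is nondegenerate. Constants may depend on $\Phi$, $U$ and the number of points.

### A. Reduction to Moments

Let $\mathcal M_k$ be the set of measures $\mu=\sum_{j=1}^kc_j\delta_{\tau_j}$ with $\tau_j\in U$ and $c_j\in\mathbb R^m$. Write

$$\mu(f)=\sum_jc_j\cdot f(\tau_j),\qquad y_\mu=\sum_j\Phi(\tau_j)c_j,\qquad M_k\mu=\Big(\sum_jc_j\tau_j^\alpha\Big)_{|\alpha|<k}.$$

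We use Kergin interpolation [12] in the form given in [13]. For $\tau_0,\dots,\tau_{k-1}\in U$ and smooth $f$, the polynomial

$$\mathcal Kf(\tau)=\sum_{j=0}^{k-1}\int_{S_j}D^jf\Big(\sum_{i=0}^j\theta_i\tau_i\Big)[\tau-\tau_0,\dots,\tau-\tau_{j-1}]\,d\theta\tag{10}$$

has degree less than $k$ and agrees with $f$ at every $\tau_i$. Here $S_j=\{\theta_i\ge0,\ \sum_{i=0}^j\theta_i=1\}$ carries the uniform measure of total mass $1/j!$.

*Proposition 6:* There is $C_3>0$ such that

$$C_3^{-1}|M_k\mu|\le\|y_\mu\|\le C_3|M_k\mu|,\qquad\mu\in\mathcal M_k.\tag{11}$$

Moreover, suppose that $k=2K$ and that polynomials $p_1,\dots,p_N$ satisfy

$$|(\mu(p_n))_{n=1}^N|\ge a|M_k\mu|,\qquad\mu\in\mathcal M_k,\tag{12}$$

for some $a>0$. Then $N_{\rm st}\le N$.

*Proof:* By (10), the coefficients of $\mathcal Kf$ are bounded by a constant times $\|f\|_{k-1}$, uniformly in the points. Interpolating at the points of $\mu$ gives

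$$|\mu(f)|=|\mu(\mathcal Kf)|\le C_4\|f\|_{k-1}|M_k\mu|.\tag{13}$$

Since $\langle y_\mu,\psi\rangle=\mu(f_\psi)$ and $\|f_\psi\|_{k-1}=O(\|\psi\|)$, the upper bound in (11) follows.

Now suppose (12) holds, for any value of $k$. Approximate each $p_n$ in $\|\cdot\|_{k-1}$ by a response $f_{\psi_n}$. By (13), sufficiently close approximations give

$$\|Ay_\mu\|\ge\tfrac a2|M_k\mu|,\qquad\mu\in\mathcal M_k.$$

Taking the $p_n$ to be the monomial basis of $\mathcal P_{k-1}$ proves the lower bound in (11), because $A$ is bounded. For $k=2K$ and general $p_n$, this inequality and the upper bound in (11) give (2). ∎

*Lemma 2:* Let $\Sigma$ be a compact subset of a real Hilbert space, with $0\notin\Sigma$ and Hausdorff dimension less than $N$. The bounded linear maps into $\mathbb R^N$ with no zero on $\Sigma$ form an open dense set.

*Proof:* Openness follows from compactness. Compactness also gives a bounded linear map $Q$ into some $\mathbb R^r$ with no zero on $\Sigma$.

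Fix $A$, and consider the matrices $B\in\mathbb R^{N\times r}$ such that $(A+BQ)y=0$ for some $y\in\Sigma$. Where $(Qy)_l\ne0$, this equation expresses column $l$ of $B$ as a locally Lipschitz function of $y$ and the other columns. These matrices therefore form a set of Hausdorff dimension at most $\dim\Sigma+N(r-1)<Nr$. Arbitrarily small matrices lie outside it. ∎

### B. Proof of the Upper Bounds

Put $k=2K$. We use the standard facts that the dimension of a semialgebraic set equals its Hausdorff dimension, is unchanged by closure, and does not increase under semialgebraic maps [14].

**The case $d=1$.** The $mk$ monomial basis elements of $\mathcal P_{k-1}$ satisfy (12). Hence $N_{\rm st}\le2mK$.

**The case $d\ge3$.** Let

$$Z=\{M_{2k}\mu:\ \mu\in\mathcal M_k,\ |M_{2k}\mu|=1\}.$$

If the points range over all of $\mathbb R^d$ and we drop the normalization, these moment vectors form a semialgebraic cone of dimension at most $(m+d)k$. Hence $\overline Z$ is compact, with Hausdorff dimension at most $(m+d)k-1$.

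Differences of elements of $\mathcal M_k$ belong to $\mathcal M_{2k}$. By (11) with $2k$ in place of $k$, the map $M_{2k}\mu\mapsto y_\mu$ is well defined, Lipschitz, and bounded away from zero on $Z$. Extend it to $\overline Z$, and let $\Sigma$ be the image.

Every nonzero vector of $\mathcal X_{2K}$ is a multiple of a vector in the compact set $\Sigma$. So any operator with no zero on $\Sigma$ is stable. By Lemma 2, such operators are dense when $N\ge(m+d)k$. Stability is an open condition by (2). This proves part 1) of Theorem 2 and the upper bound in (3).

**The case $d=2$.** We follow the localization method of [6], [7]. Identify the scalar polynomials of degree less than $k$ with the algebra $P=\mathbb R[x,t]/(x,t)^k$. Let $\mathcal I$ be the set of its ideals of codimension $k$. This is a closed algebraic subset of a Grassmannian.

Briançon [15] proved that the ideals of codimension $k$ in $\mathbb C[[x,t]]$ form a variety of dimension $k-1$. Hence $\dim\mathcal I\le k-1$.

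Let $Z_0\subset(P^*)^m$ consist of the tuples whose components all annihilate a common $I\in\mathcal I$. It is a closed semialgebraic cone of dimension at most $k-1+mk$. By Lemma 2, applied to its unit vectors, there is a linear map $B$ into $\mathbb R^{(m+1)k-1}$ with no zero on $Z_0\setminus\{0\}$.

We claim that, for some $\varepsilon,a>0$, every $\mu\in\mathcal M_k$ supported in $\varepsilon U$ satisfies

$$|BM_k\mu|\ge a|M_k\mu|.\tag{14}$$

Otherwise there are measures $\mu_r$ whose points tend to $0$, with $M_k\mu_r\to F$, $|F|=1$ and $BF=0$. Adding points of zero amplitude, we may assume that each $\mu_r$ has exactly $k$ distinct points.

The polynomials in $P$ that vanish at these points form a subspace $I_r$ of codimension $k$. Along a subsequence, $I_r$ converges to a subspace $I$ of codimension $k$, and every component of $F$ annihilates $I$.

To see that $I$ is an ideal, let $g_r\in I_r$ converge to $g\in I$. The Kergin interpolant of $xg_r$ at the points of $\mu_r$ belongs to $I_r$. By (10), it converges to the Taylor polynomial of $xg$ of degree less than $k$, which is the product $xg$ in $P$. The same holds for $tg$. Thus $F\in Z_0$, a contradiction. This proves (14).

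Dilating the points by $\varepsilon$ acts on $M_k\mu$ by an invertible diagonal map. So (14) yields (12) on all of $U$, with $N=(m+1)k-1$. Proposition 6 completes the proof of Theorem 1. ∎

### C. Case Study: Gaussian Echoes in Four Dimensions

Theorem 2 leaves room for exceptional invertible operators below the threshold. Such operators can exist, and they can save a fixed fraction of the samples.

*Proposition 7:* In Example 1, take $d=4$, $h(t)=e^{-|t|^2}$, and $U$ a closed ball. Then $\mathcal X_K$ has an invertible sampling operator with $8K-2$ samples. Every stable operator needs at least $10K-O(K^{3/4}\log2K)$ samples.

*Proof:* The second statement is Theorem 1 with $\rho=5$.

For the first, let $k=2K$. By [6, Theorem 1.3 and Section 1.3], there is a polynomial map from a small ball in $\mathbb C^2$ to $\mathbb C^{2k-1}$ that sends any $k$ distinct points to independent vectors. Identify $\mathbb C^2$ with $\mathbb R^4$, rescale the ball to contain $U$, and take real and imaginary parts. We obtain $8K-2$ real polynomials $p_n$ such that no nonzero $\mu\in\mathcal M_k$ annihilates all of them.

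For a polynomial $g$, the response of $\psi(t)=g(t)e^{-|t|^2}$ is

$$f_\psi(\tau)=e^{-|\tau|^2/2}\int_{\mathbb R^4}g(u+\tau/2)e^{-2|u|^2}\,du.$$

The integral defines a degree-preserving linear map on polynomials, which is therefore bijective. So each $e^{-|\tau|^2/2}p_n(\tau)$ is exactly a response. The common positive factor can be absorbed into the amplitudes, and the resulting operator is invertible. ∎

## VI. Conclusions

For nondegenerate smooth unions with fixed $d$ and $m$, we determined the minimum number of samples for stable sampling up to an error of order $K^{1-1/d}\log 2K$. To this accuracy it equals the largest dimension of a subspace in the closure of the secant set. The Lu–Do bound is exact for $d=1$. For $d\ge3$, the requirement is asymptotically twice the number of free parameters.

We have not determined the true order of the error term, the best stability constants, or the minimum number of samples for invertibility alone.

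## Appendix

We verify nondegeneracy for Examples 1–3. Suppose some polynomial is not a $\|\cdot\|_r$-limit of responses. By the Hahn–Banach theorem, there is a nonzero linear functional on $C^\infty(\mathbb R^d;\mathbb R^m)$ that is bounded by a multiple of $\|\cdot\|_r$ and annihilates all responses. It is a tuple $(\mu_1,\dots,\mu_m)$ of real distributions supported in $U$. Their Fourier transforms are entire.

In Examples 1 and 2, $\mathcal H=L^2(\mathbb R^d;\mathbb R^m)$ and $\phi_i(\tau)=h(\cdot-\tau)\mathbf e_i$. Annihilating all responses means that $\mu_i*h=0$ for each $i$. Then $\widehat\mu_i$ vanishes almost everywhere on the set where $\widehat h\ne0$. That set has positive measure, so analyticity gives $\mu_i=0$, a contradiction.

In Example 3, $\mathcal H$ is the complex $L^2$ space of the window, viewed as a real Hilbert space. Here $\phi_1(\tau)=e^{\mathrm i\tau\cdot t}$ and $\phi_2=\mathrm i\phi_1$. The Fourier transform of $\mu_1+\mathrm i\mu_2$ then vanishes on an open set. Hence $\mu_1=\mu_2=0$, again a contradiction.
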